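# Realizing All σ-Markov Densities by Measurable Causal Models on Cyclic Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which densities a directed graph, with or without cycles, can generate as a simple structural causal model. Such models have measurable mechanisms, independent noise terms and uniquely solvable subsystems. Give every strongly connected set of nodes an arbitrary conditional density given its outside parents. We prove that one simple model on the graph realizes all of them at once.

This yields a converse to the σ-separation Markov property for distributions with densities. Within this class, two graphs are therefore observationally equivalent exactly when they are σ-Markov equivalent. Four graphical rules, checkable in polynomial time, extend this to any family of randomized experiments. With hidden variables, the observable densities of a graph are dense in total variation among those of its acyclic collapsed graph. The mechanisms we construct are discontinuous, and the converse fails for discrete variables.

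## 1 Introduction

Any method for learning causal structure is limited by which graphs can produce the same data. For directed acyclic graphs (DAGs) this limit is known exactly. A distribution arises from a structural causal model (SCM) on a DAG if and only if it has the independences given by *d*-separation (Lauritzen et al., 1990; Druzdzel and Simon, 1993). Markov equivalent DAGs (Verma and Pearl, 1990) therefore cannot be told apart by any feature of observational data. Hauser and Bühlmann (2012) extended this to experiments.

For graphs with feedback, the independence side of the theory is well developed. Spirtes (1995) showed that *d*-separation remains valid for linear systems. Richardson (1997) characterized the resulting equivalence classes, and Claassen and Mooij (2023) gave a simpler characterization and a faster test. Spirtes also showed that *d*-separation can fail in nonlinear systems, and proposed a weaker criterion based on a collapsed graph. Forré and Mooij (2017) recast it as σ-separation, which holds for all simple SCMs (Bongers et al., 2021). Its equivalence classes are described by Mooij and Claassen (2020) and Yao and Mooij (2025).

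These results compare lists of separations. They leave open whether equivalent graphs generate the same distributions. That question has been studied for linear Gaussian models (Ghassami et al., 2020), linear non-Gaussian models (Lacerda et al., 2008; Dai et al., 2026) and bivariate additive noise models (Mooij et al., 2011). For general mechanisms it calls for a converse to the Markov property, and we know of none for cyclic graphs.

There is reason to doubt that a converse exists. Consider the opening example of Claassen and Mooij (2023):

$$a\to c\rightleftarrows d\leftarrow b. \tag{1}$$

Its only σ-separation says that $X_a$ and $X_b$ are independent. It thus allows $X_c$ to depend strongly on $X_b$ while $X_d$ is independent of $(X_a,X_b,X_c)$. Yet the mechanism of $c$ can learn about $X_b$ only through $X_d$, and the two mechanisms share no noise.

In this article we show that the converse nevertheless holds for every directed graph and every distribution with a density, provided mechanisms are only required to be measurable. The reason is that nodes on a closed cycle can exchange information without changing the distribution of their values. The argument also covers all perfect interventions simultaneously.

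The closest result in spirit is the theorem of Gunsilius (2021), conjectured by Pearl (1995), that the instrumental variable model is untestable for continuous treatments. That model is acyclic, and treatment and outcome share a hidden cause.

Section 2 introduces the models, Section 3 presents the realization theorem, and Section 4 derives the equivalence results. Section 5 gives examples and shows the role of the assumptions. Proofs are in the supplement.

## 2 Cyclic Directed Graphs and Their Models

### 2.1 Graph notation

Let $\mathcal G$ be a directed graph on $V=\{1,\dots,n\}$ without self-loops. A *cycle* is a directed cycle with no repeated nodes. We write $\mathrm{pa}(v)$ for the parents of $v$. For $S\subseteq V$, we write $\mathrm{pa}(S)$ for the nodes *outside* $S$ with a child in $S$, and $\mathcal G[S]$ for the induced subgraph.

**Definition 1.** A **loop** is a nonempty set $S$ such that $\mathcal G[S]$ is strongly connected. The maximal loops are the **strongly connected components** (SCCs).

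As in Forré and Mooij (2017), single nodes count as loops.

**Definition 2** (Spirtes, 1995)**.** The **collapsed graph** $\mathcal G^c$ is the DAG in which a node $v$ with SCC $S$ has parents $\mathrm{pa}(S)\cup\{u\in S:u<v\}$.

### 2.2 Simple structural causal models

An *SCM on* $\mathcal G$ consists of equations

$$X_v=f_v(X_{\mathrm{pa}(v)},E_v),\qquad v\in V.$$

The $X_v$ are real, the noise terms $E_v$ are independent and take values in standard Borel spaces, and the $f_v$ are Borel measurable. A mechanism may ignore some of its arguments. Densities of real variables are with respect to Lebesgue measure.

**Definition 3** (Bongers et al., 2021)**.** The SCM is **simple** if for every $O\subseteq V$ there is a Borel map $g_O$ such that, for almost every $e$ and all $x$,

$$x_O=f_O(x,e)\iff x_O=g_O(x_{\mathrm{pa}(O)},e_O).$$

This is the notion of unique solvability in the supplement of Claassen and Mooij (2023), imposed on every subsystem.

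**Definition 4.** In a simple SCM, the **loop kernel** of a loop $S$ maps $z\in\mathbb R^{\mathrm{pa}(S)}$ to the law $k_S(\cdot\mid z)$ of $g_S(z,E_S)$.

Solving the components in topological order gives, for every $I\subseteq V$,

$$P(dx_{V\setminus I}\mid \mathrm{do}(x_I))=\prod_{S\text{ an SCC of }\mathcal G[V\setminus I]}k_S(dx_S\mid x_{\mathrm{pa}(S)}). \tag{2}$$

The case $I=\emptyset$ is the observational distribution.

### 2.3 The σ-Markov property

A path between nodes outside $Z$ is *σ-open* given $Z$ if every collider on it is in $Z$ or has a descendant in $Z$, and every noncollider in $Z$ points along the path only to nodes of its own SCC. Two sets are *σ-separated* by $Z$ if no σ-open path joins them. A distribution is *σ-Markov* for $\mathcal G$ if every σ-separation is a conditional independence. Two graphs are *σ-Markov equivalent* if they have the same σ-separations.

We use two known facts.

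- σ-separation in $\mathcal G$ coincides with *d*-separation in $\mathcal G^c$ (Mooij and Claassen, 2020).
- A density is Markov for a DAG if and only if it is a product of conditional densities of each node given its parents (Lauritzen et al., 1990).

## 3 A Loop Perspective on the Markov Property

By (2), the loop kernels determine the outcome of every perfect intervention. Overlapping loops share mechanisms, so one would expect their kernels to constrain each other. We will see that kernels with densities do not. The construction has two ingredients.

### 3.1 Introducing links

Let $\mathbb T=\mathbb R/\mathbb Z$ be the circle, with its usual distance. On $\mathbb T^S$ we use the maximum distance.

**Definition 5.** A **link** is a cycle $\gamma$ of $\mathcal G$ with one marked arc $u\to v$. We call $u$ the **sender** and $v$ the **listener**.

Write $w^-$ for the predecessor of $w$ on $\gamma$. Given a *switch* $s\in\{0,1\}$, a sign $\alpha\in\{-1,1\}$ and shifts $\varepsilon_w\in\mathbb T$, the *link equations* on $\mathbb T$ are

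$$
y_w=\varepsilon_w+
\begin{cases}
-\dfrac{\alpha}{4\pi}\sin(2\pi y_u) & w=v,\\[4pt]
s\,y_{w^-} & w=u,\\
y_{w^-} & w\in\gamma\setminus\{u,v\},\\
0 & w\notin\gamma.
\end{cases}\tag{3}
$$

Impose these equations for $w$ in a set $S$, and hold $y_w$ fixed for $w\notin S$. We call the link *closed* if $\gamma$ lies in $S$ and $s=1$.

**Lemma 1.**

(a) *The equations have a unique solution, and $n$ simultaneous updates at least halve the distance between any two states. Both statements remain true if some right-hand sides are replaced by constants.*

(b) *If $\alpha$ and the $\varepsilon_w$ are independent and uniform, the solution $Y$ of (3) is uniform on $\mathbb T^S$, whether or not the link is closed.*

(c) *In that case, if $v\in S$, then $\mathbb E[\alpha\cos(2\pi Y_u)]$ is $1/4$ for a closed link and $0$ otherwise.*

The sign $\alpha$ is private noise of the listener. Over many repetitions, the listener can use (c) to find out whether the link is closed. The sender can thus transmit a bit by setting its switch. By (b), someone who sees the values of all nodes learns nothing about that bit.

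This is perfectly secure steganography in the sense of Cachin (1998). It is produced by the same Jacobian term that breaks *d*-separation in the example of Spirtes (1995).

### 3.2 Finite corrections

One real number can store countably many points of $\mathbb T$, so links can carry unlimited information. The values must still be given the prescribed distribution without destroying that information. For this we use a parameterized form of the maximal coupling of Goldstein (1979).

**Lemma 2.** *Let $\lambda$ be the uniform product measure on $(\mathbb T^S)^{\mathbb N}$, and let $k$ be a Markov kernel from a standard Borel space with $k(\cdot\mid z)\ll\lambda$ for all $z$. There is a Borel map $c(y,z,r)$ such that*

- *$c(y,z,r)$ always differs from $y$ in only finitely many positions;*
- *for every $z$, $c(Y,z,R)$ has law $k(\cdot\mid z)$ when $Y\sim\lambda$ and $R$ is independent and uniform on $[0,1]$.*

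Listeners use only long-run averages, which finitely many changes do not affect.

### 3.3 A converse to the Markov property

**Theorem 1 (Realization).** *Let $\mathcal G$ be any directed graph. For each loop $S$, let $k_S$ be a Markov kernel from $\mathbb R^{\mathrm{pa}(S)}$ to $\mathbb R^S$. Assume that $k_S(\cdot\mid z)$ has a density for every $z$, except possibly when $S$ is a single node that lies on no cycle. Then some simple SCM on $\mathcal G$ has exactly these loop kernels.*

*The SCM can be chosen so that, for every loop $S$, every $z$ and almost every $e$, the iteration $x_S\leftarrow f_S(x_S,z,e)$ converges to $g_S(z,e_S)$ from every starting point.*

In the construction, each node first uses links to test which of its cycles are intact. The nodes of the surviving loop then pass around their inputs and their noise. Finally they all compute the same finite correction and apply it. The correction changes nothing that any node hears, which is why the solution is unique.

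**Corollary 1.** *A distribution with a density is the observational distribution of a simple SCM on $\mathcal G$ if and only if it is σ-Markov for $\mathcal G$.*

The "only if" part is the Markov property of Forré and Mooij (2017) and Bongers et al. (2021). The "if" part says that simple SCMs put no further equality or inequality constraint on a density.

## 4 Establishing Distributional Equivalence for Cyclic Graphs

### 4.1 Obtaining the experimental distributions

In *experiment* $I\subseteq V$, the variables in $I$ are set to independent standard normal values. Let $P_I$ be the resulting law of $X_V$. Let $\mathcal G_I$ be $\mathcal G$ without the arcs into $I$, and let $\mathcal G_I^c$ be its collapsed graph.

A *design* $\mathcal I$ is any nonempty family of experiments. We write $\mathcal P_{\mathcal I}(\mathcal G)$ for the set of tuples $(P_I)_{I\in\mathcal I}$ that come from one simple SCM on $\mathcal G$ and in which every $P_I$ has a density.

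**Definition 6.** A node is **stable** for $(I,J)$ if it lies outside $I\cup J$ and has the same SCC in $\mathcal G_I$ and $\mathcal G_J$.

A stable node has the same parents in $\mathcal G_I^c$ and $\mathcal G_J^c$.

**Theorem 2.** *A tuple $(P_I)_{I\in\mathcal I}$ of laws with densities belongs to $\mathcal P_{\mathcal I}(\mathcal G)$ if and only if, for all $I,J\in\mathcal I$:*

(a) *$P_I$ is Markov for $\mathcal G_I^c$, and under $P_I$ the variables in $I$ are independent standard normal;*

(b) *for each node $v$ stable for $(I,J)$, the laws $P_I$ and $P_J$ have a common version of the conditional law of $X_v$ given its parents in $\mathcal G_I^c$.*

### 4.2 A distributional equivalence theorem

**Theorem 3.** *For directed graphs $\mathcal G,\mathcal H$ on $V$ and any design $\mathcal I$, we have $\mathcal P_{\mathcal I}(\mathcal G)=\mathcal P_{\mathcal I}(\mathcal H)$ if and only if, for all $I,J\in\mathcal I$:*

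(i) *$\mathcal G_I^c$ and $\mathcal H_I^c$ have the same adjacencies;*

(ii) *they have the same unshielded colliders;*

(iii) *the same nodes are stable for $(I,J)$ in $\mathcal G$ and in $\mathcal H$;*

(iv) *each stable node has the same non-stable parents in $\mathcal G_I^c$ and in $\mathcal H_I^c$.*

*In particular, simple SCMs on $\mathcal G$ and on $\mathcal H$ generate the same observational densities if and only if the graphs are σ-Markov equivalent.*

Each collapsed graph can be built in time $O(n^2)$. Rules (i) and (ii) take $O(n^3)$ per experiment, and rules (iii) and (iv) take $O(n^2)$ per pair. The whole test therefore runs in time $O(|\mathcal I|n^3+|\mathcal I|^2n^2)$.

### 4.3 Hidden variables

Suppose only $W\subseteq V$ is observed. Let $\mathcal Q_W(\mathcal G)$ be the set of laws on $\mathbb R^W$ that have a density and are observational marginals of simple SCMs on $\mathcal G$. Hidden nodes may be confounders or lie on cycles, and they need not have densities.

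**Theorem 4.** *$\mathcal Q_W(\mathcal G)$ is a subset of $\mathcal Q_W(\mathcal G^c)$, and is dense in it in total variation.*

Consider any test, based on a finite i.i.d. sample, of the hypothesis that the data come from a simple SCM on $\mathcal G$. Rejection probabilities are continuous in total variation. So against every member of $\mathcal Q_W(\mathcal G^c)$, the power of the test is at most its level.

## 5 Examples and Limits

**A single cycle.** The loops of $1\to2\to\dots\to n\to1$ are the single nodes and $V$. This graph therefore generates every density on $\mathbb R^n$, with only $n$ arcs. The same model can have $k_{\{v\}}=N(0,1)$ for all $v$ and all inputs. Then every experiment with $I\ne\emptyset$ yields independent noise, while the undisturbed system has an arbitrary density.

**Comparing experiments.** Take the graphs $1\to2$ and $1\rightleftarrows2$, with $\mathcal I=\{\emptyset,\{1\}\}$. They are σ-Markov equivalent within each experiment. However, node 2 is stable only in the first graph, so rule (iii) separates them. Only the first graph forces conditioning on $X_1$ to agree with intervening on it.

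**The density assumption cannot be dropped.** In graph (1), let $X_a,X_b$ be independent fair bits and let $X_c=X_d=X_a\oplus X_b$. This law is σ-Markov. Suppose a simple SCM produced it. For almost every noise value, $(x_c,x_d)=(0,0)$ would solve the loop at both inputs $(x_a,x_b)=(0,0)$ and $(1,1)$. The equation for $c$ does not involve $x_b$, and that for $d$ does not involve $x_a$. So $(0,0)$ would also solve the loop at input $(0,1)$, where the unique solution must be $(1,1)$.

**Restricted mechanisms behave differently.** Linear models on (1) satisfy $X_a\perp X_b\mid X_c,X_d$, so Corollary 1 fails for them. If each $f_v$ is continuous and strictly increasing in a uniform noise term, then $f_v$ is the quantile function of $k_{\{v\}}$. The one-node kernels then determine all the others, so Theorem 1 fails for that class too.

## 6 Discussion

For simple SCMs and distributions with densities, σ-separation plays the role that *d*-separation plays for DAGs. It describes the observational model exactly, and its equivalence classes are the classes of observationally indistinguishable graphs. Across experiments, the only further constraint is that a loop keeps its kernel whenever it appears as a component.

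Any attempt to separate σ-equivalent graphs from an observational density must therefore assume something about the mechanisms, such as linearity or smoothness. Unique solvability is not enough, and neither is convergence of each loop to its equilibrium. The mechanisms built here are not meant as descriptions of natural systems. They show what the standard assumptions permit.

We have not treated discrete variables on cycles. There *d*-separation holds (Bongers et al., 2021), and an exact description of the model would need different methods.

---

# Supplement: Proof Details

We use four standard facts about standard Borel spaces (Kallenberg, 2021; Kechris, 1995).

- **(F1)** Every Markov kernel $k(\cdot\mid z)$ is the law of $h(z,R)$ for some Borel map $h$, with $R$ uniform on $[0,1]$.
- **(F2)** A Markov kernel into a product space is the product of its marginal kernel and a jointly measurable conditional kernel.
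- **(F3)** A Markov kernel dominated by a σ-finite measure has a jointly measurable density.
- **(F4)** A Borel injection has a Borel image and a Borel inverse on that image.

## S1 Proofs of the lemmas

**Proof of Lemma 1.** (a) Each right-hand side depends on at most one unknown, the value of the predecessor on $\gamma$. It is 1-Lipschitz in that unknown, and $\tfrac12$-Lipschitz at the listener. Trace a coordinate back through $n$ updates. The trace either ends at a constant right-hand side or passes through the listener. Hence the $n$-th iterate is $\tfrac12$-Lipschitz, also when further right-hand sides are made constant. Banach's theorem gives a unique fixed point. As a limit of iterates, it is Borel in all parameters.

(b) Fix $\alpha$. By (a), solving (3) for the shifts gives a smooth bijection $y_S\mapsto\varepsilon_S$ of $\mathbb T^S$. If the link is not closed, its Jacobian matrix is unit triangular in a suitable order. If it is closed, the determinant is one minus the product of the derivatives around $\gamma$. The density of $Y$ given $\alpha$ is therefore

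$$1+\tfrac{\alpha}{2}\cos(2\pi y_u)\ \text{ for a closed link},\qquad 1\ \text{ otherwise}.$$

Averaging over $\alpha$ gives $1$ in both cases.

(c) For a closed link, the expectation is $\tfrac12\int_0^1\cos^2(2\pi y)\,dy=\tfrac14$. Otherwise $Y_u$ is independent of $\alpha$, either by the density above or because $u\notin S$ is held fixed. ∎

**Proof of Lemma 2.** Let $q$ be a jointly measurable density of $k$, given by (F3). We suppress $z$ in the notation. Let $A_j$ denote integration over the first $j$ positions. Starting from $a_0=1$ and $b_0=q$, define

$$m_j=\min(A_ja_{j-1},\,A_jb_{j-1}),$$

$$a_j=a_{j-1}\Big(1-\frac{m_j}{A_ja_{j-1}}\Big),\qquad b_j=b_{j-1}\Big(1-\frac{m_j}{A_jb_{j-1}}\Big),$$

with $0/0=0$.

Define a sub-probability measure $\Gamma_j$ on pairs $(y,y')$ as follows. Their positions beyond $j$ are equal and have density $m_j$. Given these, their first $j$ positions are drawn independently, with densities $a_{j-1}/A_ja_{j-1}$ and $b_{j-1}/A_jb_{j-1}$. The marginals of $\Gamma_j$ have densities $a_{j-1}-a_j$ and $b_{j-1}-b_j$.

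For $i\le j$, both $A_j(a_{i-1}-a_i)$ and $A_j(b_{i-1}-b_i)$ equal $A_jm_i$. Summing over $i$ gives $A_ja_j-A_jb_j=1-A_jq$. By the choice of $m_j$, also $\min(A_ja_j,A_jb_j)=0$ almost everywhere. Hence

$$\int(a_j+b_j)\,d\lambda=\int|1-A_jq|\,d\lambda.$$

This tends to $0$, by reverse martingale convergence and Kolmogorov's zero–one law.

So $\Gamma=\sum_j\Gamma_j$ is a coupling of $\lambda$ and $k(\cdot\mid z)$, concentrated on pairs that differ in finitely many positions. It depends measurably on $z$. By (F2) and (F1), the conditional law of $y'$ given $(y,z)$ is the law of $c(y,z,R)$ for a Borel map $c$. On the Borel set where $c$ differs from $y$ in infinitely many positions, redefine $c=y$. This set is null for every $z$. ∎

## S2 Proof of Theorem 1

A node on no cycle belongs only to its singleton loop, and (F1) supplies its mechanism. We construct the mechanisms of the remaining nodes, which we call *cyclic*.

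### Step 1: Coding

Let $\Omega=\mathbb T^{\mathbb N\times\mathbb N}$, with the uniform product measure. We call $(t,i)$ a *position*, namely repetition $i$ of *round* $t$.

Represent each coordinate in $[0,1)$, using the terminating binary expansion when there are two. Interleave all digits into one number in $[0,1)$, and apply the standard normal quantile function. Send the all-zero point to any real number not otherwise attained.

This defines a Borel injection $\iota:\Omega\to\mathbb R$ that carries the uniform measure to $N(0,1)$. It is continuous, in the product topology, at every point with no dyadic coordinate. By (F4) it has a Borel left inverse $\rho:\mathbb R\to\Omega$. We apply both maps node by node.

For a loop $S$ of cyclic nodes, $\rho$ carries $k_S(\cdot\mid z)$ to an absolutely continuous law on $\Omega^S$, and $\iota$ carries that law back to $k_S(\cdot\mid z)$. Enumerate the positions, and let $c_S$ be the map that Lemma 2 gives for this kernel.

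### Step 2: Noise and schedule

The noise $E_v$ consists of independent uniform variables: one $R_v\in[0,1]$, and for each position a shift $\varepsilon_{v,t,i}\in\mathbb T$ and a sign $\alpha_{v,t,i}$.

Node $v$ will keep a sequence of *records*.

- Record $0$ consists of a set $B_v\subseteq\mathrm{pa}(v)$, the values of the parents outside $B_v$, and $R_v$.
- Record $\tau\ge1$ consists of its shifts and signs for round $\tau$.

Fix Borel injections that encode each record as an infinite bit string beginning with $1$. The *message* $(w,\tau,j)$ refers to bit $j$ of record $\tau$ of the cyclic node $w$.

Each round uses one link. Let $\ell$ be the number of links. The first $\ell$ rounds are *tests*, one for each link. Next, list all messages in order of nondecreasing $\tau+j$. Each message in turn receives $n\ell$ consecutive rounds, which run $n$ times through all links.

The messages $(w,\tau',j)$ with $\tau'<\tau$ precede $(w,\tau,j)$. Therefore

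$$\text{all rounds of message }(w,\tau,j)\text{ come after round }\tau. \tag{4}$$

### Step 3: The draft output

From $x_{\mathrm{pa}(v)}$ and its own noise, node $v$ computes the following.

1. *Listen.* In a round $t$ with listener $v$ and sender $u$, node $v$ *hears a signal* if
$$\limsup_{m\to\infty}\frac1m\sum_{i=1}^m\alpha_{v,t,i}\cos\big(2\pi\rho(x_u)_{t,i}\big)>\frac18. \tag{5}$$

2. *Record.* Let $B_v$ be the set of senders of the tests in which $v$ hears a signal. This fixes all records of $v$.

3. *Relay.* Node $v$ *holds* message $(w,\tau,j)$ from the outset if $v=w$ and that bit is $1$. It also holds the message after any round of that message in which it hears a signal. As a sender, it uses switch $1$ in every test. In a message round, it uses switch $1$ exactly when it holds that message before the round.

4. *Draft.* At position $(t,i)$, the draft of $v$ is its right-hand side in (3) for the link of round $t$. It is evaluated with the noise for that position and with the values $\rho(x_w)_{t,i}$ of the parents $w$.

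### Step 4: The dry run

Fix a loop $S$ of cyclic nodes. Let $\mathcal E_S$ be the set of noise values $e_S$ such that, in every test whose cycle lies in $S$, the solution of (3) makes the listener hear a signal. The equations on such a cycle involve no node outside $S$, so $\mathcal E_S$ does not depend on the outside values. It is Borel, and it has probability one by Lemma 1(c) and the strong law of large numbers.

Take $e_S\in\mathcal E_S$ and any $z\in\mathbb R^{\mathrm{pa}(S)}$. We define the *dry run* $Y=Y_S(z,e_S)\in\Omega^S$ so that each $Y_v$ equals the draft of $v$ at the state $x_S=\iota(Y)$.

First solve the tests, using Lemma 1(a). Every arc of $\mathcal G[S]$ lies on a cycle within $S$. Hence

$$B_v\supseteq\mathrm{pa}(v)\cap S\qquad\text{for all }v\in S. \tag{6}$$

The only parent values entered in the records are thus coordinates of $z$, and all records are now determined. Solve the remaining rounds in order. In each, the switch is determined by the records and the earlier rounds, and Lemma 1(a) applies. The result is Borel in $(z,e_S)$.

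### Step 5: The mechanisms

To each triple $(S,z,e_S)$ as in Step 4, assign a *code*, which is an array of bits indexed by messages.

- For $w\in S$, the entries are the bits of the records of $w$, formed with $B_w=\mathrm{pa}(w)\cap S$.
- For $w\notin S$, the entries are zero.

This assignment is a Borel injection. The first bits identify $S$, and the records identify $z$ and $e_S$.

Node $v$ forms the array that indicates which messages it eventually holds. If this array is the code of a triple $(S,z,e_S)$ with $v\in S$, the node computes

$$Y=Y_S(z,e_S),\qquad \xi=c_S(Y,z,r_{\min S}). \tag{7}$$

It then overwrites its draft by $\xi_v$ at the finitely many positions where $\xi$ and $Y$ differ for at least one node. If the array is not such a code, it overwrites nothing. We call the overwritten positions and their new values the *correction* of $v$.

The output $f_v$ is $\iota$ applied to the corrected draft. By (F4), it is a Borel function of $x_{\mathrm{pa}(v)}$ and $e_v$ alone.

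### Step 6: Unique solvability

Fix $S$, $e_S\in\mathcal E_S$ and an arbitrary $z$, and let $Y$ be the dry run. Call $\omega\in\Omega^S$ *near* $Y$ if they differ in finitely many positions. Condition (5) is unaffected by finitely many changes. Consequently:

> **(∗)** If $\omega$ is near $Y$, then every node of $S$ has the same signals, records, switches and correction at $\iota(\omega)$ as at $\iota(Y)$.

For existence, define $\omega^*$ position by position. Take (3) with the dry-run switch. For each node whose correction at $\iota(Y)$ overwrites this position, replace its right-hand side by the overwriting value. Let $\omega^*$ be the solution given by Lemma 1(a). Only finitely many positions are overwritten, so $\omega^*$ is near $Y$. By (∗), $\iota(\omega^*)$ solves the structural equations of $S$.

For uniqueness, let $x_S$ be any solution. It has the form $\iota(\omega)$. Let $F$ be the finite set of positions that some node of $S$ overwrites at this state.

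In the tests, $\omega$ satisfies (3) outside $F$, so it agrees with $Y$ there. The test signals are therefore those of the dry run, and by (6) so are the records.

Now consider a later round, and suppose that all earlier signals are those of the dry run. Then its switch is the dry-run switch. So $\omega=Y$ outside $F$ in this round too, and its signal is again that of the dry run. By induction, $\omega$ is near $Y$. Now (∗) and Lemma 1(a) give $\omega=\omega^*$.

Thus $g_S(z,e_S)=\iota(\omega^*)$ is the unique solution, for every $z$ and every $e_S\in\mathcal E_S$, and it is Borel. This step does not require the nodes to have decoded anything correctly.

For a general $O\subseteq V$, solve the SCCs of $\mathcal G[O]$ in topological order. Each is a loop, and its exceptional noise set does not depend on its inputs. Hence the SCM is simple.

### Step 7: The loop kernels

Fix $S$ and $z$, and let the noise be random. Let $\mathcal F_t$ be generated by the $R_v$ and the noise of rounds up to $t$, for $v\in S$.

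By (4) and induction, the dry-run switch in round $t$ is $\mathcal F_{t-1}$-measurable, and round $t$ of $Y$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, the repetitions of round $t$ are independent, and Lemma 1(b) makes each uniform on $\mathbb T^S$. It follows that $Y$ is uniform on $\Omega^S$ and independent of $R_{\min S}$.

Apply Lemma 1(c) and the strong law for independent bounded variables, conditionally on $\mathcal F_{t-1}$. There are countably many rounds, so almost surely:

> **(∗∗)** In every round of the dry run whose listener is in $S$, the average in (5) tends to $1/4$ if the link is closed and to $0$ otherwise.

On this event, a signal is heard exactly when the link is closed. In particular, $B_v=\mathrm{pa}(v)\cap S$ for all $v\in S$.

Consider a message $(w,\tau,j)$. If $w\notin S$ or the bit is $0$, no node of $S$ holds it at the outset. No link closes in its rounds, so no node of $S$ ever holds it.

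If $w\in S$ and the bit is $1$, each pass through the links delivers the message to all children in $S$ of its current holders. After $n$ passes, every node of $S$ holds it.

All nodes of $S$ therefore obtain the code of the true triple $(S,z,E_S)$. They compute the same $\xi$ in (7) and overwrite the same positions. Hence $\omega^*=\xi$. By Lemma 2, $g_S(z,E_S)=\iota(\xi)$ has law $k_S(\cdot\mid z)$.

### Step 8: Convergence

For a single node there is nothing to prove. Otherwise fix $S$ and $z$. Take a noise value in $\mathcal E_S$ for which (∗∗) holds and $\xi$ has no dyadic coordinate. Almost every noise value qualifies, since the law of $\xi$ is absolutely continuous.

Let $x^0$ be arbitrary, let $x^{m+1}=f_S(x^m,z,e)$, and put $\omega^m=\rho(x^m)$.

Suppose that some round uses its dry-run switch at all times from $m_0$ on, and let $m\ge m_0+5n$. At all but finitely many positions of this round, the last $5n$ updates followed (3) without overwriting. The circle has diameter $1/2$, so by Lemma 1(a), $\omega^m$ is within $1/64$ of $Y$ at those positions. Since $2\pi/64<1/8$, property (∗∗) shows that the signal of this round at time $m$ is that of the dry run.

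Tests always use their dry-run switches. So from time $5n$ on, the test signals and the records are those of the dry run. The switch of a message round depends only on the records and on earlier rounds of the same message, and each message has $n\ell$ rounds. From time $5n(n\ell+1)$ on, all signals are therefore those of the dry run, and so are all switches and corrections.

By Lemma 1(a), $\omega^m$ then converges to $\xi$ at every position. For $m\ge1$ we have $x^m=\iota(\omega^m)$, and $\iota$ is continuous at $\xi$. Thus $x^m\to\iota(\xi)=g_S(z,e_S)$. ∎

## S3 Proof of Theorem 2 and Corollary 1

For necessity, use (F2) to split each loop kernel $k_S$ into one kernel for each $v\in S$, given $\mathrm{pa}(S)$ and the smaller nodes of $S$. By (2), these kernels and the standard normal laws on $I$ factorize $P_I$ along $\mathcal G_I^c$. This proves (a). A stable node uses the same kernel in both experiments, which proves (b).

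For sufficiency, fix a loop $S$ and a node $v\in S$. Consider the experiments $I\in\mathcal I$ for which $S$ is an SCC of $\mathcal G[V\setminus I]$. In all of them, $v$ has the same parents in the collapsed graph. Under $P_I$, let $q_I(y)$ be the density of these parents, and let $p_I(\cdot\mid y)$ be a conditional density of $X_v$.

By (b), $p_I(\cdot\mid y)$ and $p_J(\cdot\mid y)$ define the same law for almost every $y$ with $q_I(y)q_J(y)>0$. Order these experiments, and put $p_{S,v}(\cdot\mid y)=p_I(\cdot\mid y)$ for the first $I$ with $q_I(y)>0$. If there is none, use the standard normal density. This is a version of the conditional density in all these experiments at once.

Apply Theorem 1 to the kernels with densities $\prod_{v\in S}p_{S,v}$. By (2) and (a), the resulting SCM produces every $P_I$.

Corollary 1 is the case $\mathcal I=\{\emptyset\}$, combined with Section 2.3. ∎

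## S4 Proof of Theorem 3

We use three facts about DAGs.

- Two DAGs have the same *d*-separations exactly when they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990).
- Every DAG has a nonsingular Gaussian law whose conditional independences are exactly its *d*-separations (Spirtes et al., 2000).
- Two equivalent DAGs are connected by a sequence of reversals of *covered* arcs, meaning arcs $u\to v$ with $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Only arcs on which the two DAGs differ need to be reversed (Chickering, 1995).

**Necessity.** Suppose $\mathcal P_{\mathcal I}(\mathcal G)=\mathcal P_{\mathcal I}(\mathcal H)$. By Theorem 1, any choice of loop kernels with densities on $\mathcal G$ gives a tuple in this set. That tuple must satisfy Theorem 2 for $\mathcal H$. Each argument below also applies with the graphs exchanged.

*Rules (i) and (ii).* Take a standardized Gaussian law whose independences are exactly the *d*-separations of $\mathcal G_I^c$. The nodes in $I$ are roots, so they are independent standard normal. Use the conditionals of this law as kernels for the SCCs of $\mathcal G[V\setminus I]$, and standard normal kernels for all other loops. The law is then $P_I$, so it is Markov for $\mathcal H_I^c$. By symmetry, the two DAGs have the same *d*-separations.

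*Rule (iii).* Suppose $v$ is stable in $\mathcal H$ but not in $\mathcal G$. Then $v\notin I\cup J$, and its SCC $S$ in $\mathcal G_I$ is not an SCC of $\mathcal G_J$. Let all loop kernels produce independent standard normal variables, except that $X_v$ has mean $1$ under $k_S$. All variables are independent under both $P_I$ and $P_J$, but $X_v$ has different means. This violates (b) for $\mathcal H$.

*Rule (iv).* Suppose $v$ is stable, $u$ is not, and $u\to v$ is in $\mathcal G_I^c$ but not in $\mathcal H_I^c$. Since $v$ is stable, the same holds for $J$. By (i), $v\to u$ is in both $\mathcal H_I^c$ and $\mathcal H_J^c$, so $u\notin I\cup J$. The SCC $T$ of $u$ in $\mathcal G_I$ is therefore not an SCC of $\mathcal G_J$.

Let $S$ be the common SCC of $v$ in $\mathcal G_I$ and $\mathcal G_J$. All its nodes are stable, so $u\in\mathrm{pa}(S)$. Let all loop kernels produce independent standard normal variables, with two exceptions: $X_u$ has mean $1$ under $k_T$, and $X_v$ has mean $x_u$ under $k_S$.

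In both experiments, $(X_u,X_v)$ is independent of all other variables, and these include the parents of $v$ in $\mathcal H_I^c$. But $X_v$ has mean $1$ under $P_I$ and mean $0$ under $P_J$. This again violates (b) for $\mathcal H$.

**Sufficiency.** Assume (i)–(iv), and take a tuple in $\mathcal P_{\mathcal I}(\mathcal G)$. Rules (i) and (ii) give condition (a) of Theorem 2 for $\mathcal H$.

For (b), fix $I,J$ and let $C$ be the set of stable nodes, which is the same for both graphs by (iii). By the proof of Theorem 2, the densities factorize along $\mathcal G_I^c$ and $\mathcal G_J^c$ as

$$p_I=\prod_{v\in C}p_v\prod_{v\notin C}p_v^I,\qquad p_J=\prod_{v\in C}p_v\prod_{v\notin C}p_v^J, \tag{8}$$

with common conditional densities $p_v$ on $C$.

By (i) and (iv), every arc between $C$ and its complement has the same direction in $\mathcal G_I^c$ and $\mathcal H_I^c$. The covered reversals from one DAG to the other therefore take place within $C$ or within its complement.

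Reversing a covered arc $u\to v$ rewrites two factors by Bayes' rule:

$$p(x_u\mid y)\,p(x_v\mid x_u,y)=p'(x_v\mid y)\,p'(x_u\mid x_v,y).$$

So each of the two products in $p_I$ can be rewritten separately, as a product of conditional densities with the parent sets of $\mathcal H_I^c$. In the same way, the second product in $p_J$ can be rewritten with the parent sets of $\mathcal H_J^c$.

Nodes in $C$ have the same parents in $\mathcal H_I^c$ and $\mathcal H_J^c$. We may therefore use one rewriting of $\prod_{v\in C}p_v$ in both equations of (8). This gives factorizations along $\mathcal H_I^c$ and $\mathcal H_J^c$ with common factors on $C$, which is condition (b).

By Theorem 2, the tuple lies in $\mathcal P_{\mathcal I}(\mathcal H)$. The reverse inclusion follows by symmetry.

Finally, for $\mathcal I=\{\emptyset\}$ every node is stable. Only (i) and (ii) remain, and by Section 2.3 they express σ-Markov equivalence. ∎

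## S5 Proof of Theorem 4

By (2), (F2) and (F1), the observational law of a simple SCM on $\mathcal G$ is also produced by an SCM on $\mathcal G^c$. This proves the inclusion.

For density, let $P\in\mathcal Q_W(\mathcal G^c)$ come from equations $X_v=f_v(X_{\mathrm{pa}(v)},E_v)$, with parents now taken in $\mathcal G^c$. Applying the normal distribution function, we may assume that all variables lie in $(0,1)$. Write $[x]_m$ for the half-open dyadic cell of length $2^{-m}$ that contains $x$.

Fix $\delta>0$. Choose $m$ so large that averaging the density of $P$ over any dyadic product grid with all levels at least $m$ changes it by less than $\delta$ in $L^1$.

In reverse topological order, choose levels $m_v\ge m$ and Borel maps $h_v$, with values in the cells of level $m_v$, such that

$$\Pr\Big([X_v]_{m_v}\ne h_v\big(([X_u]_{m_u})_{u\in\mathrm{pa}(v)},E_v\big)\Big)<\delta. \tag{9}$$

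This is possible because, once $m_v$ is fixed, $[X_v]_{m_v}$ is a finite-valued function of $(X_{\mathrm{pa}(v)},E_v)$. By martingale convergence, it can be predicted with error probability below $\delta$ from $E_v$ and sufficiently fine cells of the parents. This places only lower bounds on the levels of the parents, which are chosen later.

Define $\tilde X$ in topological order. Draw $\tilde X_v$ uniformly from the cell $h_v(([\tilde X_u]_{m_u})_u,E_v)$, using fresh independent noise. The law of $\tilde X$ has a density and is Markov for $\mathcal G^c$. By Corollary 1, a simple SCM on $\mathcal G$ produces it.

Let $X^*_v$ be drawn uniformly from $[X_v]_{m_v}$, using the same fresh noise. The law of $X^*_W$ is within $\delta$ of $P$ in total variation. Outside the $n$ events in (9), induction gives $\tilde X=X^*$. Hence the law of $\tilde X_W$ is within $(n+1)\delta$ of $P$. Since $\delta$ was arbitrary, the claim follows. ∎
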